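\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newtheorem{ques}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inter}{int}

\title[Comparison of dilations of convex bodies]{A short proof of the comparison theorem for dilations of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K,L$ be symmetric convex bodies and let $\mu$ be a probability measure with density $e^{-\phi(\|x\|_L)}$, where $\phi$ is increasing and convex. Lafi and Zvavitch used a large deviation principle to show that if $\mu(tRL)\le\mu(tK)$ for all large $t$, then $RL\subseteq K$. We prove this in a few lines, without estimating any tail of $\mu$, by cancelling the common part of the two bodies. The proof allows $K$ to be any compact set, and needs the hypothesis only for an unbounded set of $t$. We also give a short, separate proof of their large deviation principle.
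\end{abstract}

\maketitle

\section{Introduction}

We work in $\R^n$ with the usual inner product $\langle\cdot,\cdot\rangle$ and unit ball $B_2^n$. The volume, interior and complement of a measurable set $A$ are written $|A|$, $\inter A$ and $A^c$, and $tA=\{ta:a\in A\}$. Convex bodies are compact convex sets with interior points, and a body $L$ is called symmetric when $L=-L$. If $0\in\inter L$, its Minkowski functional is $\|x\|_L=\inf\{\lambda>0:x\in\lambda L\}$. All measures below have the form
\begin{equation}\label{measure}
\mu(A)=\int_A e^{-\phi(\|x\|_L)}\,dx,
\end{equation}
where $\phi:[0,\infty)\to\R$ is nondecreasing. Such a measure is finite on bounded sets, and it is $\log$-concave when $\phi$ is convex.

The Busemann--Petty problem \cite{BP} asks whether, of two symmetric convex bodies, the one with smaller central hyperplane sections must have smaller volume. This holds exactly when $n\le4$; see \cite{GKS, Zhang} and the references there. V.~Milman proposed a Gaussian version in which the sections of all dilates of the bodies are compared. Studying that version, Zvavitch \cite{Zv} found that when the body with the smaller sections is a centered Euclidean ball, the hypothesis even forces an inclusion. This led Lafi and Zvavitch \cite{LZ} to the following problem.

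\begin{ques}\label{ques}
Suppose that $K,L\subset\R^n$ are symmetric convex bodies, $\phi$ is increasing and convex, and \eqref{measure} is a probability measure. Let $R>0$, and assume that
$$
\mu(tRL)\le\mu(tK)
$$
for all sufficiently large $t$. Must $K$ contain $RL$?
\end{ques}

The main result of \cite{LZ} is that it must (Theorem 1 there treats $L=B_2^n$, and Theorem 2 treats general $L$). It is deduced from the large deviation principle
\begin{equation}\label{ld}
\limsup_{t\to\infty}\frac{\ln\mu((tK)^c)}{\phi(r(K,L)t)}=-1,
\qquad r(K,L)=\max\{r>0:rL\subseteq K\}.
\end{equation}
The proof of \eqref{ld} in \cite{LZ} integrates over the complement of a plank, and then estimates $\int_t^\infty(s-t)^me^{-\phi(s)}ds$ by induction on $m$, keeping track of exceptional sets of $t$. In \cite[Lemma 4.1]{LZ2} the same authors derive \eqref{ld}, without symmetry, from an analog for mixed measures whose proof uses a similar induction.

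The earlier argument closest to ours comes from extreme value theory. Balkema and Nolde \cite[Proposition 3.1]{BN} consider continuous, rapidly decaying densities whose level sets are dilates of a bounded open star-shaped set $D$. They show that $\mu((tD)^c)=o(\mu(tU))$ for every nonempty open $U\subset D$. Taking $D=\inter(RL)$ and $U=D\setminus K$, one sees that this also answers Question \ref{ques}. Their proof has two steps. They dominate the tail by the measure of one bounded shell, by summing over infinitely many shells, and then compare the values of the density on that shell and on a part of $tU$.

Our observation is that Question \ref{ques} requires no tail estimate. Instead of passing to complements, we subtract the measure of $tRL\cap tK$ from both sides, as in the usual proof of the bathtub principle \cite[Theorem 1.14]{LL}. Two bounded sets remain, and a pointwise comparison of the density, of the kind used in the second step of \cite{BN}, finishes the proof.

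Section \ref{secmain} contains the whole argument, for the Euclidean ball and for general $L$ at once. The remaining sections are complements and are not used in it. In Section \ref{secld} we give a short proof of \eqref{ld}. In Section \ref{secgen} we drop the convexity of $\phi$ and show that, for $n\ge2$ and nondecreasing $\phi$, the answer to Question \ref{ques} is affirmative exactly when $\phi(2t)-\phi(t)$ is unbounded.

\section{The case of log-concave densities depending on a norm}\label{secmain}

From now on $L\subset\R^n$ is a convex body with $0\in\inter L$, the function $\phi$ is nondecreasing, and $\mu$ is given by \eqref{measure}. No normalization of $\mu$ is assumed.

\begin{theorem}\label{thmmain}
Assume that $\phi$ is convex and non-constant. Let $K\subset\R^n$ be compact and let $R>0$. If
$$
\mu(tRL)\le\mu(tK)
$$
for an unbounded set of $t>0$, then $RL\subseteq K$.
\end{theorem}

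A probability density on $\R^n$ cannot be constant, so this contains Theorems 1 and 2 of \cite{LZ}. The proof rests on one inequality, which uses only the monotonicity of $\phi$.

\begin{lemma}\label{lmcancel}
Let $K$ be compact, $0<r<R$ and $t>0$. If $\mu(tRL)\le\mu(tK)$, then
\begin{equation}\label{key}
|rL\setminus K|\le e^{\phi(tr)-\phi(tR)}|K|.
\end{equation}
\end{lemma}

\begin{proof}
Subtract $\mu(tRL\cap tK)$ from both sides of the hypothesis. Since the density is at least $e^{-\phi(tr)}$ on $trL$ and at most $e^{-\phi(tR)}$ outside $tRL$, we get
\[
e^{-\phi(tr)}t^n|rL\setminus K|\le\mu(tRL\setminus tK)\le\mu(tK\setminus tRL)\le e^{-\phi(tR)}t^n|K|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Choose $s_0>0$ with $a:=(\phi(s_0)-\phi(0))/s_0>0$. By convexity,
\begin{equation}\label{slope}
\phi(s')-\phi(s)\ge a(s'-s)\qquad\text{for } s'\ge s\ge s_0.
\end{equation}
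Hence, for fixed $r\in(0,R)$, the right-hand side of \eqref{key} tends to $0$ as $t\to\infty$, and so $|rL\setminus K|=0$. The open set $\inter(rL)\setminus K$ is therefore empty. As $K$ is closed, it contains $rL$ for every $r\in(0,R)$, and thus it contains $RL$.
\end{proof}

\begin{remark}
Let $n\ge2$, and let $\phi$ and $K$ be as in Theorem \ref{thmmain}. Suppose that
$$
\int_{tRL\cap H}e^{-\phi(\|x\|_L)}dx\le\int_{tK\cap H}e^{-\phi(\|x\|_L)}dx
$$
for all $t>0$ and all hyperplanes $H$ through the origin. On $H$ we have $\|x\|_L=\|x\|_{L\cap H}$. So Theorem \ref{thmmain}, applied in each $H$, gives $RL\cap H\subseteq K$, and hence $RL\subseteq K$. For the Gaussian measure and a star body $K$, this is the inclusion from \cite{Zv} mentioned in the introduction.
\end{remark}

\section{The large deviation principle}\label{secld}

Although Theorem \ref{thmmain} no longer depends on \eqref{ld}, that formula also follows from pointwise bounds on the density.

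\begin{theorem}\label{thmld}
Assume that $\phi$ is convex and non-constant, and let $K$ be a convex body with $0\in\inter K$. Then \eqref{ld} holds. Moreover, the quotient in \eqref{ld} tends to $-1$ as $t\to\infty$ outside a set of finite Lebesgue measure.
\end{theorem}

As in \cite{LZ, LZ2}, the lower bound comes from a supporting hyperplane at a contact point. Here a single inclusion replaces the integration.

\begin{lemma}\label{lmcap}
Let $K$ be a convex body with $0\in\inter K$ and $r(K,L)=1$. There is $c>0$ such that
$$
\mu((tK)^c)\ge c\,(s-t)^ne^{-\phi(s)}\qquad\text{for all } s>t>0.
$$
\end{lemma}

\begin{proof}
Since $L\subseteq K$ and no larger dilate of $L$ fits in $K$, there is a point $v\in L\cap\partial K$. Let $u$ be an outer normal to $K$ at $v$, and put $L^+=\{x\in L:\langle x,u\rangle>0\}$. Then $c:=|L^+|>0$, because $0\in\inter L$. We have
$$
tv+(s-t)L^+\subseteq sL\setminus tK.
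$$
Indeed, a point $y$ of the left-hand side lies in $tL+(s-t)L=sL$, and it satisfies $\langle y,u\rangle>t\langle v,u\rangle=\max_{x\in tK}\langle x,u\rangle$. The left-hand side has volume $c(s-t)^n$, and the density is at least $e^{-\phi(s)}$ on $sL$.
\end{proof}

It remains to choose $s$. We do so by the argument behind \'E.~Borel's growth lemma for increasing functions \cite{Borel}.

\begin{proof}[Proof of Theorem \ref{thmld}]
Rescaling $K$ and $t$, we may assume that $r(K,L)=1$. Then $\|x\|_L>t$ outside $tK$, so for $0<\varepsilon<1$,
$$
\mu((tK)^c)\le e^{-(1-\varepsilon)\phi(t)}\int_{\R^n}e^{-\varepsilon\phi(\|x\|_L)}dx.
$$
By \eqref{slope}, the integral is finite and $\phi(t)\to\infty$. Since $\varepsilon$ is arbitrary, the upper limit in \eqref{ld} is at most $-1$.

For each large integer $k$, continuity gives a point $s_k$ with $\phi(s_k)=k$. The set $E=\bigcup_k[s_k-k^{-2},s_k]$ has finite measure. Given a large $t\notin E$, let $k$ be the integer with $\phi(t)<k\le\phi(t)+1$. Then $t<s_k$, and hence $s_k-t>k^{-2}$. Lemma \ref{lmcap} with $s=s_k$ yields
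$$
\ln\mu((tK)^c)\ge\ln c-2n\ln k-k\ge-\phi(t)-2n\ln(\phi(t)+1)+\ln c-1.
$$
Dividing by $\phi(t)$ and letting $t\to\infty$ outside $E$ proves both assertions.
\end{proof}

\begin{remark}
The exceptional set cannot be omitted in general; see \cite[Remark 2]{LZ}.
\end{remark}

\section{The case of general monotone densities}\label{secgen}

Lemma \ref{lmcancel} did not use the convexity of $\phi$. We now show that, for $n\ge2$, it yields the inclusion in Question \ref{ques} for every nondecreasing $\phi$ for which that inclusion is true.

\begin{theorem}\label{thmgen}
Let $n\ge2$ and $R>0$, let $L$ be symmetric, and let $\phi:[0,\infty)\to\R$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] Every symmetric convex body $K$ satisfying $\mu(tRL)\le\mu(tK)$ for all sufficiently large $t$ contains $RL$.
\item[(b)] The function $\phi(2t)-\phi(t)$ is unbounded on $(0,\infty)$.
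\end{enumerate}
\end{theorem}

\begin{proof}
Rescaling $K$ and $t$, we may assume that $R=1$.

Suppose that (a) fails for a body $K$. Then $|rL\setminus K|>0$ for some $r\in(0,1)$, and \eqref{key} gives a constant $C$ with $\phi(t)-\phi(rt)\le C$ for all large $t$. Choose a positive integer $m$ with $r^m\le1/2$. Adding $m$ such inequalities, we get
$$
\phi(2t)-\phi(t)\le\phi(2t)-\phi(2r^mt)\le mC
$$
for all large $t$. Since $\phi$ is bounded on bounded intervals, (b) fails.

Conversely, suppose that $\phi(2t)-\phi(t)\le C$ for all $t>0$. Fix a vector $u$ with $\max_{x\in L}\langle x,u\rangle=1$, and for $0<\varepsilon<1/2$ consider the symmetric convex body
$$
K=\{x\in2L:|\langle x,u\rangle|\le1-\varepsilon\}.
$$
Then $\frac12L\subseteq K\subseteq2L$ and $L\not\subseteq K$, while $|L\setminus K|\to0$ as $\varepsilon\to0$. Since $n\ge2$, there is a point $w$ orthogonal to $u$ with $\|w\|_L=3/2$, and $K\setminus L$ contains a neighborhood of $w$ that does not depend on $\varepsilon$. So we can fix $\varepsilon$ with $e^{2C}|L\setminus K|\le|K\setminus L|$. Using $\phi(2t)-\phi(t/2)\le2C$, we obtain, for every $t>0$,
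$$
\mu(tL\setminus tK)\le e^{-\phi(t/2)}t^n|L\setminus K|\le e^{-\phi(2t)}t^n|K\setminus L|\le\mu(tK\setminus tL).
$$
Thus $\mu(tL)\le\mu(tK)$ for all $t>0$, and (a) fails.
\end{proof}

\begin{remark}
For example, (a) holds for the densities $e^{-\|x\|_L^p}$ with any $p>0$, although they are not $\log$-concave when $p<1$. It fails for the densities $(1+\|x\|_L)^{-p}$ with any $p>0$.
\end{remark}

\end{document}
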